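# On the limits of moment-based estimation for $\alpha$-stable CARMA processes sampled at low frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators for equidistantly sampled symmetric $\alpha$-stable CARMA$(p,q)$ processes, $0<\alpha<2$, which use the data through a bounded number of polynomials of bounded degree. The polynomials may change with the sample size, and their values may be processed in any measurable way. The autoregressive zeros are assumed to be distinct, to lie in the Nyquist strip and not to be moving average zeros. We prove that such statistics cannot separate nearby parameters which share the autoregressive polynomial and certain invariants attached to integer relations between its zeros. Conversely, finitely many sample moments estimate this polynomial and these invariants consistently. There are no relations if $p=2$, nor for almost every autoregressive polynomial. In that case, for $q\ge1$, every such estimator of the monic moving average polynomial is inconsistent at all but countably many values. The lower bound rests on a dimension-free total variation theorem for polynomials in independent stable vectors, which is false for Gaussian vectors.

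*AMS Subject Classification 2010:* Primary: 62M10, 62F12, 60E07. Secondary: 60E15, 60G10.

*Keywords:* CARMA process, consistency, lower bound, polynomial statistic, resonance, stable Lévy process, total variation, Whittle estimator

## 1 Introduction

Second order methods work well for equidistantly sampled CARMA processes with finite variance; see Schlemm and Stelzer (2012) for quasi-maximum likelihood and Fasen-Hartmann and Mayer (2020b) for Whittle estimation. They also work for ARMA processes with stable noise (Davis and Resnick, 1986; Mikosch et al., 1995), and García et al. (2011) applied them to stable CARMA processes.

However, the sample autocorrelations of a stable moving average in continuous time usually have a random limit (Resnick et al., 1999; see also Drapatz, 2017). Fasen-Hartmann and Mayer (2020a) derived the random limit of the Whittle function of a symmetric $\alpha$-stable CARMA process. They proved consistency for Ornstein-Uhlenbeck processes. By evaluating the limit numerically in two models of order $p=2$, they found that consistency fails in general. On the other hand, Ljungdahl and Podolskij (2020) obtained consistent estimators for a subclass of CARMA(2,1) models from the empirical characteristic function.

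The negative results above concern particular statistics. They leave open whether the Whittle method can be repaired by other weights, by a taper, by lags which grow with the sample size, or by moments of higher order. All these devices produce polynomials in the observations. We therefore ask what can be estimated from a bounded number of arbitrary polynomials of bounded degree.

Let $a$ and $c$ be the autoregressive and moving average polynomials. Suppose that the zeros $\lambda_1,\dots,\lambda_p$ of $a$ are distinct, lie in the Nyquist strip and are not zeros of $c$. Call $\kappa\in\mathbb Z^p$ a *resonance* if $\sum_j\kappa_j=0$ and $\sum_j\kappa_j\lambda_j=0$. Locally, our statistics determine exactly

$$a\qquad\text{and}\qquad \prod_{j=1}^p c(\lambda_j)^{\kappa_j}\quad\text{for the resonances }\kappa .$$

Indeed, nearby parameters for which these quantities agree give laws that are close in total variation, uniformly in the sample size and in the polynomials (Theorem 4.1). The quantities themselves can be estimated consistently (Theorem 4.4). Without a nonzero resonance, the moving average part is thus out of reach. On compact parameter sets, the obstruction disappears if the number of polynomials, or the degree of $2p$ of them, tends to infinity at any speed (Theorem 4.5).

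The main tool is Theorem 3.1 on polynomials in independent stable vectors. Total variation estimates for Gaussian polynomials are due to Nourdin and Poly (2013) and Bogachev et al. (2018), among others. Closest in aim are Hsieh et al. (2026), who obtain total variation lower bounds against symmetric polynomials and subgraph counts under a Gaussian null hypothesis. Our theorem covers all polynomials and has no Gaussian counterpart, because a sum of squares detects any change of a Gaussian scale.

We borrow three ideas. Restricting a polynomial to the span of independent copies is taken from Kane (2011), who uses Gaussian rotations. Tensorizing an inequality for one variable is the principle behind Krakowiak and Szulga (1988). The local change of variables in Lemma 3.5 follows the stratification method of Davydov et al. (1998).

Section 2 introduces the model and the class of estimators. Section 3 is devoted to polynomials in stable vectors, and Section 4 contains the statistical results. Examples follow in Section 5 and conclusions in Section 6. A limit theorem for sample moments is proved in the Appendix.

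### Notation

A *form* is a homogeneous polynomial. Polynomials are real unless stated otherwise, and finite-dimensional spaces of polynomials carry an arbitrary norm. The set $\mathcal P_{k,d}$ consists of the polynomial maps into $\mathbb R^k$ of degree at most $d$. We write $\|x\|_\alpha=(\sum_i|x_i|^\alpha)^{1/\alpha}$ and use multi-index notation. The distance $d_{TV}(X,X')=\sup_B|\mathbb P(X\in B)-\mathbb P(X'\in B)|$ does not increase under measurable maps and is lower semicontinuous under convergence in distribution.

## 2 Symmetric $\alpha$-stable CARMA processes and polynomial statistics

Fix $\alpha\in(0,2)$, $\Delta>0$ and $p\ge2$. Let $L$ be a two-sided Lévy process with $\mathbb E e^{izL_1}=e^{-|z|^\alpha}$. The parameter is a pair $\vartheta=(a,c)$ of real polynomials, and the scale of the noise is absorbed in $c$.

**Assumption A.**

- (A1) The polynomial $a$ is monic of degree $p$, and its zeros $\lambda_1,\dots,\lambda_p$ are distinct with negative real parts.
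- (A2) $|\Im(\lambda_j)|<\pi/\Delta$ for all $j$.
- (A3) The polynomial $c$ has degree $q\le p-1$, and $c(\lambda_j)\ne0$ for all $j$.

This assumption is in force for every parameter below. The CARMA$(p,q)$ process is

$$Y_t(\vartheta)=\int_{\mathbb R}g(t-s)\,dL_s,\qquad g(t)=\sum_{j=1}^p r_je^{\lambda_jt}\,\mathbf 1_{[0,\infty)}(t),\qquad r_j=\frac{c(\lambda_j)}{a'(\lambda_j)} .$$

We observe $\mathbf Y_n(\vartheta)=(Y_\Delta(\vartheta),\dots,Y_{n\Delta}(\vartheta))$.

Let $A$ be the companion matrix of $a$, with eigenvectors $w_j=(1,\lambda_j,\dots,\lambda_j^{p-1})^\top$, and put

$$v(u)=c(A)e^{Au}e_p=\sum_{j=1}^pr_je^{\lambda_ju}w_j .$$

Then $g(t)=e_1^\top v(t)$ for $t\ge0$. Hence

$$Y_{j\Delta}(\vartheta)=\sum_{i=0}^\infty e_1^\top e^{Ai\Delta}\xi_{j-i},\qquad \xi_j=\int_{(j-1)\Delta}^{j\Delta}v(j\Delta-s)\,dL_s, \tag{2.1}$$

where the $\xi_j$ are iid. Replacing $c$ by $\tilde c$ amounts to multiplying each $\xi_j$ by $\tilde c(A)c(A)^{-1}$.

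**Definition 2.1.** A sequence of estimators is of *polynomial type* if it can be written as $\tau_n(P_n(\mathbf Y_n))$ with Borel maps $\tau_n$ and $P_n\in\mathcal P_{k,d}$, where $k$ and $d$ do not depend on $n$.

The class contains every function of boundedly many sample autocovariances, weighted periodogram averages, sample cumulants of bounded order or bispectral estimates. Lags, tapers and bandwidths may depend on $n$.

**Definition 2.2.** The *resonances* of $a$ and their *invariants* are

$$\mathcal R(a)=\Big\{\kappa\in\mathbb Z^p:\ \sum_j\kappa_j=0,\ \sum_j\kappa_j\lambda_j=0\Big\},\qquad I_\kappa(\vartheta)=\prod_{j=1}^pc(\lambda_j)^{\kappa_j}.$$

We call $a$ *non-resonant* if $\mathcal R(a)=\{0\}$.

For $p=2$, every $a$ is non-resonant. For general $p$ this holds for Lebesgue almost every $a$. Indeed, for $\kappa\neq0$ the product of $\sum_j\kappa_j\lambda_{\pi(j)}$ over all permutations $\pi$ is a nonzero polynomial in the coefficients of $a$.

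## 3 Polynomials in independent $\alpha$-stable random vectors

Let $\nu$ be a finite measure whose support $\mathcal S$ is compact and spans $\mathbb R^p$. In this section $\xi_1,\xi_2,\dots$ are iid with

$$\mathbb E e^{i\langle t,\xi_1\rangle}=\exp\Big(-\int|\langle t,v\rangle|^\alpha\,\nu(dv)\Big).$$

We write $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$, and $M\boldsymbol\xi=(M\xi_1,\dots,M\xi_N)$ for a real $p\times p$ matrix $M$. The vector $\boldsymbol\xi$ has a density. Independent copies of it satisfy

$$\boldsymbol\xi(x):=\sum_{i=1}^Rx_i\boldsymbol\xi^{(i)}\overset{\mathcal D}=\|x\|_\alpha\,\boldsymbol\xi,\qquad x\in\mathbb R^R. \tag{3.1}$$

We call $M$ *admissible* if it is invertible and every form vanishing on $\mathcal S$ also vanishes on $M\mathcal S$.

**Theorem 3.1.** *Let $\mathcal H$ be a linear space of real matrices such that $e^H$ is admissible for all $H\in\mathcal H$. Then, for all $k,d\in\mathbb N$,*

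$$\lim_{H\to0,\ H\in\mathcal H}\ \sup_{N\in\mathbb N}\ \sup_{P\in\mathcal P_{k,d}}d_{TV}\big(P(\boldsymbol\xi),P(e^H\boldsymbol\xi)\big)=0 .$$

Multiples of the identity are always allowed in $\mathcal H$. The sum of squares therefore shows that the theorem fails for $\alpha=2$.

We first show that an admissible matrix increases the typical size of a form by at most a constant factor. We then use (3.1) to reduce the theorem to a problem in a fixed dimension.

### 3.1 The size of a form

For a nonzero form $Q$ on $(\mathbb R^p)^N$ put $\mu(Q)=\mathbb E\log|Q(\boldsymbol\xi)|$.

**Lemma 3.2.** *There is a constant $C_0=C_0(\alpha)$ such that, for every $N$ and every nonzero form $Q$ of degree $m$, the number $\mu(Q)$ is finite and*

$$\mathbb E\big|\log|Q(\boldsymbol\xi)|-\mu(Q)\big|\le 2mC_0 .$$

*Proof.* Let $G$ be standard normal in $\mathbb R^2$ and independent of everything else. Put $\theta=G/\|G\|_\alpha$ and $C_0=\mathbb E\log(\|G\|_\alpha/|G_1|)\ge0$. For complex $b_1,b_2$ with $|b_1|\ge|b_2|$ and $b_1\neq0$, we have $|b_1G_1+b_2G_2|\ge|b_1|\,|G_1+\Re(b_2/b_1)G_2|$. The last normal variable has variance at least one, so

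$$\mathbb E\log|b_1\theta_1+b_2\theta_2|\ge\log\max(|b_1|,|b_2|)-C_0 .$$

A nonzero form $f$ of degree $m$ in two variables is a product of $m$ complex linear forms. Hence

$$\mathbb E\log|f(\theta)|\ge\log\max(|f(e_1)|,|f(e_2)|)-mC_0 .$$

Apply this conditionally to $f(x)=Q(x_1\boldsymbol\xi^{(1)}+x_2\boldsymbol\xi^{(2)})$. Let $Z_i=\log|Q(\boldsymbol\xi^{(i)})|$ and $Z_i^T=\max(Z_i,-T)$, which is integrable. By (3.1), $f(\theta)$ has the law of $Q(\boldsymbol\xi)$. Therefore

$$\mathbb EZ_1^T\ge\mathbb E\max(Z_1^T,Z_2^T)-mC_0=\mathbb EZ_1^T+\tfrac12\mathbb E|Z_1^T-Z_2^T|-mC_0 .$$

The $Z_i$ are a.s. finite, so Fatou's lemma gives $\mathbb E|Z_1-Z_2|\le2mC_0$. By independence $Z_1$ is integrable, and Jensen's inequality yields the claim. ∎

The next lemma is where $\alpha<2$ enters. Consider the following independent random variables:

- $V$, with law $\nu/\nu(\mathbb R^p)$;
- $\rho$, with $\mathbb P(\rho>r)=r^{-\alpha}$ for $r\ge1$;
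- $\epsilon$ and $\zeta$, uniform on $\{\pm1\}$ and $\{\pm1,\pm i\}$, respectively;
- $\beta$, Bernoulli with success probability $\tau$.

**Lemma 3.3.** *Let $M$ be admissible and $m\in\mathbb N$. For some $\tau\in(0,1]$, the vectors $\eta=\zeta\rho V$ and $\eta'=\beta\epsilon\rho MV$ satisfy*

$$\mathbb E\log(1+|f(\eta')|^2)\le\mathbb E\log(1+|f(\eta)|^2)$$

*for every complex polynomial $f$ on $\mathbb C^p$ of degree at most $m$.*

*Proof. Step 1.* Let $w\in\mathbb C$ and $t=|w|$. Averaging over $\epsilon$ and $\zeta$ first gives

$$\mathbb E\log|1-\epsilon\rho w|\le\frac\alpha2t^\alpha\int_t^\infty\frac{\log(1+r^2)}{r^{1+\alpha}}\,dr,\qquad \mathbb E\log|1-\zeta\rho w|\ge\frac\alpha4t^\alpha\int_t^\infty\frac{\log|1-r^4|}{r^{1+\alpha}}\,dr .$$

Since $\alpha<2$, the first integral is finite at $t=0$. At $t=0$ the second equals $(\pi/\alpha)\cot(\pi\alpha/4)>0$. This follows from the formula $\int_0^\infty\log|1-u|\,u^{-1-s}du=(\pi/s)\cot(\pi s)$ for $0<s<1$.

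The second integrand is negative below $2^{1/4}$ and positive above, so the second integral is positive for every $t$. Both right-hand sides are continuous and asymptotic to $\log t$ as $t\to\infty$. With $\psi(t)=\log(1+t^\alpha)$ we obtain constants $c_1,C_1>0$ such that

$$\mathbb E\log|1-\epsilon\rho w|\le C_1\psi(|w|),\qquad \mathbb E\log|1-\zeta\rho w|\ge c_1\psi(|w|). \tag{3.2}$$

*Step 2.* Suppose $f(0)=1$, and write $f=1+f_1+\dots+f_m$ with complex forms $f_l$ of degree $l$. For $v\in\mathbb R^p$ factorize

$$f(zv)=\prod_{j=1}^m(1-\omega_j(v)z),\qquad z\in\mathbb C,$$

and put $b(v)=\max_l|f_l(v)|^{1/l}$. The elementary bounds between roots and coefficients give

$$b(v)/m\le\max_j|\omega_j(v)|\le2b(v).$$

Let $B=\sup_{\mathcal S}b$. By admissibility, $f_l|_{\mathcal S}\mapsto(f_l\circ M)|_{\mathcal S}$ is a well-defined linear map on a finite-dimensional space. Hence $b(Mv)\le C_2B$ for $v\in\mathcal S$. On the same space the supremum norm and the $L^2(\nu)$-norm are equivalent, so $\mathbb P(b(V)\ge c_2B)\ge c_2$. The constants $c_2,C_2>0$ do not depend on $f$.

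The ratio $\psi(st)/\psi(t)$ lies between $\min(1,s^\alpha)$ and $\max(1,s^\alpha)$. Summing (3.2) over the factors therefore gives

$$\mathbb E\log|f(\epsilon\rho MV)|\le C_3\psi(B),\qquad \mathbb E\log|f(\zeta\rho V)|\ge c_3\psi(B),$$

with $c_3,C_3>0$ independent of $f$. Take $\tau=\min(1,c_3/C_3)$. Then $\mathbb E\log|f(\eta')|\le\mathbb E\log|f(\eta)|$. Dividing by $f(0)$ extends this inequality to all $f$ with $f(0)\ne0$.

*Step 3.* Apply the last inequality to $f-w$ and integrate over $w\in\mathbb C$, using

$$\frac12\log(1+|z|^2)=\int_{\mathbb C}\frac{\log|z-w|}{\pi(1+|w|^2)^2}\,dw .$$

Fubini's theorem applies because $\log^+|f(\eta)|$ and $\log^+|f(\eta')|$ are integrable. ∎

**Proposition 3.4.** *Let $M$ be admissible and $m\in\mathbb N$. There is a constant $C$ such that*

$$\mu(Q\circ M)\le\mu(Q)+C$$

*for every $N$ and every nonzero form $Q$ of degree $m$ on $(\mathbb R^p)^N$.*

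*Proof.* Let $\mathbf S_J$ consist of $N$ independent blocks, each of which is $J^{-1/\alpha}$ times a sum of $J$ independent copies of $\eta$. Define $\mathbf S_J'$ in the same way from $\eta'$. If all summands but one are fixed, $Q$ is a polynomial of degree at most $m$ in the remaining one. Exchanging the summands one at a time, Lemma 3.3 gives

$$\mathbb E\log\big(\delta^2+|Q(\mathbf S_J')|^2\big)\le\mathbb E\log\big(\delta^2+|Q(\mathbf S_J)|^2\big),\qquad\delta>0 .$$

We have $1-\mathbb E\cos(s\rho)\sim\mathrm{const}\cdot|s|^\alpha$ as $s\to0$. Characteristic functions then show that, as $J\to\infty$,

$$\mathbf S_J'\overset{\mathcal D}\longrightarrow s_1M\boldsymbol\xi,\qquad \mathbf S_J\overset{\mathcal D}\longrightarrow s_2(\boldsymbol\xi^{(1)}+i\boldsymbol\xi^{(2)}),$$

with $s_1,s_2>0$ independent of $N$ and $Q$. The characteristic functions $\varphi_J$ of the real coordinates satisfy $1-\varphi_J(s)\le\mathrm{const}\cdot|s|^\alpha$ uniformly in $J$. So the moments of order $\alpha/2$ are bounded, and the logarithms above are uniformly integrable. Letting $J\to\infty$ and then $\delta\downarrow0$, we get

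$$\mu(Q\circ M)\le m\log(s_2/s_1)+\mathbb E\log|Q(\boldsymbol\xi^{(1)}+i\boldsymbol\xi^{(2)})| .$$

Fix pairwise non-proportional $x_0,\dots,x_m\in\mathbb R^2$ with $\|x_l\|_\alpha=1$. By interpolation there are complex numbers $b_l$ such that $f(1,i)=\sum_lb_lf(x_l)$ for all forms $f$ of degree $m$ in two variables. Thus

$$|Q(\boldsymbol\xi^{(1)}+i\boldsymbol\xi^{(2)})|\le\Big(\sum_l|b_l|\Big)\max_l|Q(\boldsymbol\xi(x_l))| .$$

Each $Q(\boldsymbol\xi(x_l))$ has the law of $Q(\boldsymbol\xi)$. By Lemma 3.2, the expected logarithm of the maximum is at most $\mu(Q)+2m(m+1)C_0$. ∎

### 3.2 Total variation

Given $K\ge2$ and $d\ge1$, choose $D$ so large that

$$\ell:=\binom{D+K-1}{K-1}>\binom{Dd+K-2}{K-2}, \tag{3.3}$$

and put $m=Dd$. This is possible because the two sides grow like $D^{K-1}$ and $D^{K-2}$. Let $R>K$, let $G$ be standard normal in $\mathbb R^R$ with law $\gamma$, and put $\theta(x)=x/\|x\|_\alpha$.

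**Lemma 3.5.** *Let $F_{n,t}:\mathbb R^R\to\mathbb R^K$, $t\in[0,1]$, consist of forms of degree $d$ whose coefficients are continuously differentiable in $t$. Let $\Phi_n:\mathbb R^K\to\mathbb R^\ell$ consist of forms of degree $D$. Suppose that $\Phi_n\circ F_{n,t}\to f$ uniformly in $t$, and that the $\ell$ components of $f$ are linearly independent. Then*

$$\limsup_{n\to\infty}d_{TV}\big(F_{n,0}(\theta(G)),F_{n,1}(\theta(G))\big)\le2^{K-R}.$$

*Proof. Step 1: the Jacobian $f'$ has rank at least $K$ somewhere.* Let $r$ be its maximal rank, attained at a point $x^*$ with $f(x^*)\ne0$. Euler's identity gives $f'(x^*)x^*\ne0$. So there is an $r$-dimensional linear subspace $E\ni x^*$ complementary to the kernel of $f'(x^*)$.

By the constant rank theorem, every value of $f$ near $x^*$ is also attained on $E$. A linear combination of the components which vanishes on $E$ therefore vanishes near $x^*$, and hence everywhere. Thus $\ell\le\binom{m+r-1}{r-1}$, and (3.3) forces $r\ge K$.

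Choose $K$ components $\hat f$ of $f$ whose Jacobian has rank $K$ somewhere. Let $\hat\Phi_n$ denote the corresponding components of $\Phi_n$.

*Step 2: the rank survives the normalization.* Let $O$ be the open set of points with nonzero coordinates at which $\hat f\circ\theta$ has rank $K$. We show that $\gamma(O)\ge1-2^{K-R}$.

With $S(x)=\sum_i|x_i|^\alpha$ we have $\hat f\circ\theta=S^{-m/\alpha}\hat f$. Hence $x\in O$ whenever the $K$ rows of $\hat f'(x)$ together with $\nabla S(x)$ are linearly independent. By analyticity, on each open orthant this holds either almost everywhere or nowhere.

Let $\alpha\ne1$. Border a nonzero $K\times K$ minor of $\hat f'$ by a further column and by the row $\nabla S$. On a given orthant, the resulting minor equals $\sum_i\pi_i(x)|x_i|^{\alpha-1}$, with polynomials $\pi_i$ that are not all zero. As $\alpha-1$ is not an integer, different $i$ contribute different generalized monomials. So the minor does not vanish identically, and $\gamma(O)=1$.

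Let $\alpha=1$. Then $\nabla S$ is the sign vector $s$ of the orthant. If independence holds nowhere on that orthant, all bordered minors are zero polynomials. Then $s$ lies in the row space of $\hat f'(x^*)$, where $x^*$ is now one fixed point of rank $K$. A $K$-dimensional subspace projects injectively onto some $K$ coordinates, so it contains at most $2^K$ sign vectors. Thus at most $2^K$ of the $2^R$ orthants are exceptional.

*Step 3: a local coupling.* Fix a point of $O$. Choose a projection $\pi$ onto $R-K$ coordinates such that $T=(\hat f\circ\theta,\pi)$ is a diffeomorphism near this point. The maps

$$T_{n,t}=(\hat\Phi_n\circ F_{n,t}\circ\theta,\ \pi)$$

converge to $T$ locally with all derivatives, uniformly in $t$. Hence, on every sufficiently small closed ball $U$ around the point, $\Psi_{n,t}=T_{n,t}^{-1}\circ T_{n,0}$ is defined for large $n$. It is continuously differentiable in $t$, with $\Psi_{n,0}=\mathrm{id}$ and $\Psi_{n,1}\to\mathrm{id}$ in $C^1(U)$.

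For $x\in U$ put $y(t)=F_{n,t}(\theta(\Psi_{n,t}(x)))$. By construction $\hat\Phi_n(y(t))$ is constant. The $K\times K$ Jacobian $\hat\Phi_n'(y(t))$ is invertible, because $\hat\Phi_n\circ F_{n,t}\circ\theta$ has rank $K$ at $\Psi_{n,t}(x)$. Hence $y$ is constant, that is,

$$F_{n,1}\circ\theta\circ\Psi_{n,1}=F_{n,0}\circ\theta\quad\text{on }U .$$

By Scheffé's lemma, the image of $\gamma|_U$ under $\Psi_{n,1}$ converges to $\gamma|_U$ in total variation. So the distance between the images of $\gamma|_U$ under $F_{n,0}\circ\theta$ and $F_{n,1}\circ\theta$ tends to zero. By Vitali's covering theorem, finitely many disjoint balls of this kind exhaust $O$ up to arbitrarily small measure. Step 2 completes the proof. ∎

*Proof of Theorem 3.1.* Suppose that there are $\delta>0$, matrices $H_n\to0$ in $\mathcal H$ and maps $P_n\in\mathcal P_{k,d}$ on $(\mathbb R^p)^{N_n}$ such that

$$d_{TV}\big(P_n(\boldsymbol\xi),P_n(e^{H_n}\boldsymbol\xi)\big)>\delta . \tag{3.4}$$

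*Step 1: reduction to forms.* We may assume that $d$ is odd. Add one block of variables and let $u$ be its first coordinate. Replace $P_n$ by the list consisting of $u^d$ and all $u^{d-l}P_{n,j}^{[l]}$, where $P_{n,j}^{[l]}$ is the homogeneous part of degree $l\in\{1,\dots,d\}$ of the $j$th component. Under both laws $u\ne0$ a.s., so the old statistic is a function of the new one and (3.4) persists. Now $P_n$ consists of $K=kd+1$ forms of degree $d$.

Next add $K$ more blocks, with first coordinates $u_1,\dots,u_K$, and add $s_nu_j^d$ to the $j$th form. By lower semicontinuity, (3.4) persists for small $s_n>0$. The new map $P_n$ is onto $\mathbb R^K$.

*Step 2: a well-conditioned basis.* Choose $D$ as in (3.3), and choose $R\ge\ell$ with $R>K$ and $2^{K-R}<\delta/4$. Since $P_n$ is onto, the space

$$\mathcal V_n=\{\Phi\circ P_n:\ \Phi\text{ a form of degree }D\text{ on }\mathbb R^K\}$$

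has dimension $\ell$. Its elements are forms of degree $m$.

The set $\mathcal B_n=\{Q\in\mathcal V_n\setminus\{0\}:\mu(Q)\le0\}$ spans $\mathcal V_n$. It is also bounded. Otherwise there would be unit vectors $Q_j\to Q\neq0$ in $\mathcal V_n$ with $\mu(Q_j)\to-\infty$, and Lemma 3.2 would give $Q(\boldsymbol\xi)=0$ a.s.

Choose $Q_{n,1},\dots,Q_{n,\ell}\in\mathcal B_n$ whose determinant is, in modulus, at least half the supremum over $\mathcal B_n^\ell$. By Cramer's rule, all elements of $\mathcal B_n$ have coordinates of modulus at most $2$ in this basis. Since $e^{-\mu(Q)}Q\in\mathcal B_n$ for every nonzero $Q\in\mathcal V_n$, we have

$$\mu(Q_{n,j})\le0,\qquad \mu\Big(\sum_jb_jQ_{n,j}\Big)\ge\log\frac{\max_j|b_j|}2\quad\text{for } b\ne0. \tag{3.5}$$

Write $\mathbf Q_n=(Q_{n,1},\dots,Q_{n,\ell})=\Phi_n\circ P_n$.

*Step 3: restriction to $R$ copies.* For $H\in\mathcal H$ define

$$f_n^H(x)=\mathbf Q_n(e^H\boldsymbol\xi(x)),\qquad x\in\mathbb R^R .$$

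This is a random $\ell$-tuple of forms of degree $m$. For fixed $H$ and $x$, the sequence $f_n^H(x)$ is tight by (3.1), (3.5), Proposition 3.4 and Lemma 3.2. Finitely many values determine the coefficients, so $(f_n^H)_n$ is tight.

Consider the functions $H\mapsto\Pi(e^H)$, where $\Pi$ runs through the forms of degree $m$ in the entries of a matrix. They constitute a finite-dimensional space of continuous functions on $\mathcal H$. Lagrange interpolation in this space gives finitely many $H^{(j)}\in\mathcal H$ and continuous functions $\varphi_j$, all independent of $n$, such that $f_n^H=\sum_j\varphi_j(H)f_n^{H^{(j)}}$. Consequently,

$$\sup_{0\le t\le1}\|f_n^{tH_n}-f_n^0\|\overset{\mathbb P}\longrightarrow0 . \tag{3.6}$$

Pass to a subsequence along which $f_n^0$ converges in distribution to some $f$. Then $f(e_1),\dots,f(e_R)$ are iid, and their common law is the limit law of $\mathbf Q_n(\boldsymbol\xi)$. If $\max_j|b_j|=1$ and $0<s<1/2$, then (3.5) and Lemma 3.2 give

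$$\mathbb P\big(|\langle b,f(e_1)\rangle|<s\big)\le\frac{2mC_0}{\log(1/(2s))} .$$

So this law charges no hyperplane through the origin. As $R\ge\ell$, the vectors $f(e_i)$ span $\mathbb R^\ell$ a.s. The components of $f$ are therefore a.s. linearly independent. It follows that there is a compact set $\mathcal K$ of linearly independent $\ell$-tuples with $\mathbb P(f_n^0\in\mathcal K)\ge1-\delta/4$ for large $n$.

*Step 4: conclusion.* Condition on $\boldsymbol\xi^{(1)},\dots,\boldsymbol\xi^{(R)}$, take $G$ independent of them, and put $F_{n,t}(x)=P_n(e^{tH_n}\boldsymbol\xi(x))$. Then $\Phi_n\circ F_{n,t}=f_n^{tH_n}$.

By Lemma 3.5 and the compactness of $\mathcal K$, there is a deterministic $s>0$ with the following property. If $f_n^0\in\mathcal K$ and the supremum in (3.6) is at most $s$, then the conditional laws of $F_{n,0}(\theta(G))$ and $F_{n,1}(\theta(G))$ are within $\delta/2$ in total variation.

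By (3.1), the unconditional laws are those of $P_n(\boldsymbol\xi)$ and $P_n(e^{H_n}\boldsymbol\xi)$. Their distance is thus at most $3\delta/4+o(1)$, which contradicts (3.4). ∎

## 4 Estimation for symmetric $\alpha$-stable CARMA processes

### 4.1 The lower bound

**Theorem 4.1.** *Let $\vartheta=(a,c)$ satisfy Assumption A, and let $k,d\in\mathbb N$ and $\varepsilon>0$. There is a $\delta>0$ such that*

$$\sup_{n\in\mathbb N}\ \sup_{P\in\mathcal P_{k,d}}d_{TV}\big(P(\mathbf Y_n(\vartheta)),P(\mathbf Y_n(\tilde\vartheta))\big)\le\varepsilon$$

*for every $\tilde\vartheta=(a,\tilde c)$ with $\|\tilde c-c\|<\delta$ and $I_\kappa(\tilde\vartheta)=I_\kappa(\vartheta)$ for all $\kappa\in\mathcal R(a)$.*

*Proof.* The vectors $\xi_j$ in (2.1) are of the type studied in Section 3, with $\nu$ the image of Lebesgue measure on $[0,\Delta]$ under $v$. The support $\mathcal S=v([0,\Delta])$ spans $\mathbb R^p$ by (A1) and (A3). Put

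$$\mathcal H=\Big\{h(A):\ h\text{ a real polynomial},\ \sum_j\kappa_jh(\lambda_j)=0\text{ for all }\kappa\in\mathcal R(a)\Big\}.$$

We check that $e^H$ is admissible for $H=h(A)\in\mathcal H$. Write a form $Q$ of degree $l$ as $Q(\sum_jz_jw_j)=\sum_{|\iota|=l}Q_\iota z^\iota$. Then

$$Q(e^Hv(u))=\sum_{s\in\mathbb C}e^{su}\sum_{|\iota|=l,\ \langle\iota,\lambda\rangle=s}Q_\iota\, r^\iota\exp\Big(\sum_j\iota_jh(\lambda_j)\Big).$$

If $Q$ vanishes on $\mathcal S$, then for $h=0$ every inner sum is zero. Two multi-indices in the same inner sum differ by a resonance, so the last factor is constant within that sum. Hence $Q$ vanishes on $e^H\mathcal S$.

For $\tilde c$ close to $c$, define $H=\log(\tilde c(A)c(A)^{-1})$ by the power series. Then $H=h(A)$ for a real polynomial $h$, and $H\to0$ as $\tilde c\to c$. Equality of the invariants means that $\sum_j\kappa_jh(\lambda_j)\in2\pi i\mathbb Z$ for all $\kappa\in\mathcal R(a)$. If $\delta$ is small, this sum vanishes for a finite set of generators of $\mathcal R(a)$. Thus $H\in\mathcal H$.

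Truncate the series in (2.1). Then $P(\mathbf Y_n(\vartheta))$ becomes an element of $\mathcal P_{k,d}$ evaluated at finitely many $\xi_j$, and $P(\mathbf Y_n(\tilde\vartheta))$ becomes the same map evaluated at the $e^H\xi_j$. Theorem 3.1 gives the bound uniformly in $n$, $P$ and the truncation. Lower semicontinuity removes the truncation. ∎

Let $\mathcal C_q(a)$ be the set of monic polynomials of degree $q$ which have no zero in common with $a$. Restricting $c$ to this set means that the scale of the noise is known.

**Corollary 4.2.** *Let $1\le q\le p-1$ and let $a$ satisfy (A1) and (A2). Let $\hat c_n$ be an estimator of polynomial type for $c\in\mathcal C_q(a)$, which may use the true $a$ and $\alpha$.*

1. *If $a$ is non-resonant, then $\hat c_n$ is consistent at only finitely many points of any compact subset of $\mathcal C_q(a)$.*
2. *If $q=p-1$, then for every $a$ the estimator $\hat c_n$ is inconsistent at Lebesgue almost every $c$.*

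*Proof.* Consistency at two different parameters forces the distance between the two laws of $P_n(\mathbf Y_n)$ to tend to one.

1. By Theorem 4.1 with $\varepsilon=1/3$, every $c$ has a neighbourhood in which all these distances are at most $2/3$. This neighbourhood contains at most one point of consistency. Compactness gives the claim.

2. For small $t$ define $c_t\in\mathcal C_{p-1}(a)$ by $c_t(A)=s_te^{tA}c(A)$, where $s_t$ makes $c_t$ monic. All invariants are constant in $t$. The curves $t\mapsto c_t$ are the integral curves of a smooth vector field on the open set $\mathcal C_{p-1}(a)$. The field has no zeros, since the $\lambda_j$ are distinct and $p\geq2$. As in part 1, each integral curve contains at most countably many points of consistency. The set of all such points is Borel, so it is a null set by Fubini's theorem in flow coordinates. ∎

The minimizer of a contrast over a continuum of parameters need not be of polynomial type. For contrasts we obtain the following statement.

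**Corollary 4.3.** *Suppose that, for each parameter value, the contrast $W_n(\cdot)$ is a polynomial of degree at most $d$ in the observations. Let $\vartheta$ and $\tilde\vartheta$ be as in Theorem 4.1 with $k=1$. Then, for every $n$,*

$$\mathbb P_\vartheta\big(W_n(\vartheta)<W_n(\tilde\vartheta)\big)+\mathbb P_{\tilde\vartheta}\big(W_n(\tilde\vartheta)<W_n(\vartheta)\big)\le1+\varepsilon .$$

*Proof.* Apply Theorem 4.1 to $P=W_n(\vartheta)-W_n(\tilde\vartheta)$. ∎

Fasen-Hartmann and Mayer (2020a, Section 4.2) examine whether the Whittle function prefers the true parameter to each competitor with probability tending to one. By Corollary 4.3, no contrast of bounded degree has this property throughout the models of Corollary 4.2.

### 4.2 Consistent estimators

Put $\phi(z)=\prod_j(1-e^{\lambda_j\Delta}z)=\sum_{i=0}^p\phi_iz^i$ and $g_\phi(t)=\sum_i\phi_ig(t-i\Delta)$. The numbers $e^{\lambda_j\Delta}$ are distinct by (A1) and (A2). For $u\in[0,\Delta)$, summing geometric series gives

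$$\sum_{j\in\mathbb Z}g_\phi(u+j\Delta)z^j=\sum_{l=1}^pr_le^{\lambda_lu}\prod_{i\ne l}(1-e^{\lambda_i\Delta}z). \tag{4.1}$$

Let $\mathbf g_j(u)=(g_\phi(u+j\Delta),\dots,g_\phi(u+(j+p-1)\Delta))$. The right-hand side of (4.1) has degree at most $p-1$, and this has two consequences.

- **(F1)** For $j\ne0$, the first or the last entry of $\mathbf g_j(u)$ is zero. For $j=0$, the product $\pi(u)$ of these two entries is analytic and not identically zero.
- **(F2)** Evaluating (4.1) at $z=e^{-\lambda_l\Delta}$ gives linearly independent complex linear forms $Z_1,\dots,Z_p$ with $Z_l(\mathbf g_0(u))=c(\lambda_l)e^{\lambda_lu}$. Their coefficients are continuous functions of $\lambda_1,\dots,\lambda_p$ alone.

For a complex form $Q$ in $J$ variables, define the sample moment

$$S_n(Q)=\sum_{j=1}^{n-J+1}Q(Y_{j\Delta},\dots,Y_{(j+J-1)\Delta}).$$

In particular, $\bar\gamma_n(h)=n^{-1}S_n(y_0y_h)$ is the sample autocovariance. Write $\kappa=\kappa^+-\kappa^-$ with positive and negative parts. In part 2 below, the zeros are labelled continuously on the parameter region considered, so that $I_\kappa$ is well defined there.

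**Theorem 4.4.** *Let Assumption A hold.*

1. *There is a consistent estimator of $a$ which is a function of $\bar\gamma_n(0),\dots,\bar\gamma_n(2p-1)$.*
2. *For each $\kappa$ there is an estimator of polynomial type which is consistent for $I_\kappa(\vartheta)$ whenever $\kappa\in\mathcal R(a)$. It uses these autocovariances and finitely many sample moments of order $|\kappa^+|+2$.*

*Proof.* 1. We use the classical extended Yule-Walker equations

$$\sum_{i=0}^p\hat\phi_i\bar\gamma_n(h-i)=0,\qquad h=p,\dots,2p-1,\qquad\hat\phi_0=1 .$$

By Proposition A.1, the variables $n^{1-2/\alpha}\bar\gamma_n(h)$ converge jointly to $\gamma^*(h)=\sum_lW_le^{\lambda_lh\Delta}$, where

$$W_l=\sum_iX_i^2\sum_{j=1}^p\frac{r_lr_j\,e^{(\lambda_l+\lambda_j)u_i}}{1-e^{(\lambda_l+\lambda_j)\Delta}} .$$

The inner sum is a nonzero analytic function of $u_i$, so $W_l\ne0$ a.s. by the same proposition.

The true $\phi$ solves the limiting equations. Their matrix $(\gamma^*(h-i))_{p\le h\le2p-1,\,1\le i\le p}$ is a product of two invertible Vandermonde matrices and $\operatorname{diag}(W_1,\dots,W_p)$. It is therefore a.s. invertible, and $\hat\phi\to\phi$ in probability. By (A2), the principal logarithm recovers the $\lambda_l$ continuously from the zeros of $\phi$.

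2. For $y=(y_0,\dots,y_{2p-1})$ put $x_j=\sum_i\phi_iy_{p+j-i}$, $0\le j\le p-1$, and

$$Q^\pm(y)=x_0x_{p-1}\prod_{l=1}^pZ_l(x)^{\kappa_l^\pm}.$$

Let $\kappa\in\mathcal R(a)$. Then both forms have degree $m=|\kappa^+|+2$, and $\langle\kappa^+,\lambda\rangle=\langle\kappa^-,\lambda\rangle=:s$. By (F1) and (F2), the functions appearing in Proposition A.1 are

$$G_{Q^\pm}(u)=\pi(u)e^{su}\prod_lc(\lambda_l)^{\kappa_l^\pm}.$$

So $n^{-m/\alpha}(S_n(Q^+),S_n(Q^-))$ converges in distribution to a pair whose second entry is a.s. nonzero and whose ratio is the constant $I_\kappa(\vartheta)$. Hence $S_n(Q^+)/S_n(Q^-)\to I_\kappa(\vartheta)$ in probability.

The coefficients of $Q^\pm$ are continuous in the $\lambda_l$, and the normalized sample moments of all monomials of degree $m$ are tight. We may therefore replace the $\lambda_l$ by their estimators from part 1. ∎

### 4.3 A growing number of statistics or a growing degree

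The lower bound is not caused by a lack of identifiability, and the bounds on $k$ and $d$ cannot be relaxed.

**Theorem 4.5.** *Let $\Theta$ be a compact set of parameters which satisfy Assumption A and for which $c$ has a positive leading coefficient. Let $k_n\ge2p$ and $d_n\ge1$.*

*If $k_nd_n\to\infty$, then there is an estimator $\tau_n(P_n(\mathbf Y_n))$ with $P_n\in\mathcal P_{k_n,d_n}$ which is consistent for $\vartheta$ throughout $\Theta$. If $\Theta$ contains infinitely many points with the same non-resonant $a$, then the condition $k_nd_n\to\infty$ is also necessary.*

*Proof.* For necessity, apply Theorem 4.1 at an accumulation point of these parameters, along a subsequence on which $k_n$ and $d_n$ are bounded.

For sufficiency, we first show that the law of the sampled process determines $\vartheta$. It determines $a$ by Theorem 4.4. Hence it determines the law of the stable vector $(\sum_i\phi_iY_{(j-i)\Delta})_{0\le j\le p-1}$, and thus its symmetric spectral measure (Samorodnitsky and Taqqu, 1994, Chapter 2).

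By (F1), the part of this measure on which the first and last coordinates are nonzero comes from $\mathbf g_0$ alone. Taking the closure of its support and using (F2), we recover the arc $\chi([0,\Delta])$ of the projective curve

$$\chi(u)=[c(\lambda_1)e^{\lambda_1u}:\dots:c(\lambda_p)e^{\lambda_pu}].$$

Suppose that $\tilde c$ gives the same arc. Then its curve is $\chi(\cdot+t)$ for some real $t$, and $\chi([0,\Delta])=\chi([t,t+\Delta])$. The curve $\chi$ is either injective or, by (A2), injective modulo a period larger than $\Delta$. So $t$ is zero or a period, and $\tilde c$ is a multiple of $c$. The scale of $Y_0$ and the sign convention give $\tilde c=c$.

Now evaluate the finite-dimensional characteristic functions at all rational arguments. This defines a continuous injection of $\Theta$ into $[-1,1]^{\mathbb N}$. By Tietze's theorem, its inverse extends continuously to the whole cube. Apply this extension to the real parts of the empirical characteristic functions of $\mathbf Y_j$, using zero for arguments longer than the sample. By (2.1) the sampled process is ergodic. We thus obtain consistent estimators $T_j(\mathbf Y_j)$ with continuous maps $T_j:\mathbb R^j\to\mathbb R^{2p}$.

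Choose a cube in $\mathbb R^j$ which has probability at least $1-1/j$ under every $\vartheta\in\Theta$. Choose a polynomial map $\tilde T_j$ within $1/j$ of $T_j$ on this cube. Then $\tilde T_j(\mathbf Y_j)$ is consistent as well.

At sample size $n$, if $k_n\ge d_n$, use $T_j(\mathbf Y_j)$ with $j=\min(k_n,n)$. Otherwise use $\tilde T_j(\mathbf Y_j)$ for the largest $j\le n$ such that $\deg\tilde T_j\le d_n$; such a $j$ exists for large $n$. Since $\max(k_n,d_n)\to\infty$, the chosen index tends to infinity. ∎

## 5 Examples

**Example 5.1.** García et al. (2011) and Fasen-Hartmann and Mayer (2020a, Example 4.8) simulate the CARMA(2,1) model

$$a(z)=z^2+\vartheta_1z+\vartheta_2,\qquad c(z)=z+\vartheta_3,$$

at $\vartheta=(1.9647,0.0893,0.1761)$. Four sample autocovariances estimate $\vartheta_1$ and $\vartheta_2$ consistently. By Corollary 4.2, no estimator of polynomial type is consistent for $\vartheta_3$ on an interval around $0.1761$, even if $\vartheta_1$, $\vartheta_2$, $\alpha$ and the scale are known.

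**Example 5.2.** In the CARMA(2,0) model of Fasen-Hartmann and Mayer (2020a, Example 4.7), we have $a(z)=(z-\vartheta)(z+2)$, so the parameter is determined by $a$. For $\vartheta\ne-2$, Theorem 4.4 gives a consistent estimator based on four sample autocovariances. The failure of the Whittle estimator in this model can therefore be repaired by second order methods.

**Example 5.3.** Fix $s>2$ and consider the CARMA(3,1) model

$$a(z)=(z+1)(z+2)(z+s),\qquad c(z)=z+b,\qquad b>s .$$

The resonances are the integer vectors proportional to $(s-2,1-s,1)$. If $s$ is irrational, only the zero vector qualifies and Corollary 4.2 applies. If $s=i/j$ with $i,j\in\mathbb N$, then $\kappa=j(s-2,1-s,1)$ is a resonance, and

$$\frac{d}{db}\log I_\kappa=\frac{j(s-1)(s-2)}{(b-1)(b-2)(b-s)}>0 .$$

So $I_\kappa$ determines $b$ continuously. Hence *a consistent estimator of polynomial type for $b\in(s,\infty)$ exists if and only if $s$ is rational.* For $s=3$ the invariant is $1-(b-2)^{-2}$, and sample moments of order four suffice.

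## 6 Conclusion

Under Assumption A, boundedly many polynomials of bounded degree determine the autoregressive polynomial and the resonance invariants of a sampled symmetric $\alpha$-stable CARMA process. Locally they determine nothing else. For non-resonant models with $q\ge1$, and for all models with $q=p-1$, the defect observed for the Whittle function is thus shared by every estimator of polynomial type and every contrast of bounded degree. A consistent procedure has to use non-polynomial statistics, such as characteristic functions, or an unbounded number or degree of polynomials.

The lower bound is local, and the compactness argument gives no explicit value of $\delta$. We have therefore not determined how fast the error can decrease as $k$ or $d$ grows. Multiple autoregressive zeros and skewed noise are not covered.

## Appendix A: Asymptotic behaviour of the sample moments

For sample autocovariances, the following limit is known from Resnick et al. (1999), Drapatz (2017) and Fasen-Hartmann and Mayer (2020a, Theorem A.3). The extension to higher orders uses the large-jump argument familiar from Davis and Resnick (1985).

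Let $\Gamma_i$ be the arrival times of a unit rate Poisson process, let $\epsilon_i$ be random signs, and let $u_i$ be uniform on $[0,\Delta)$, all independent. Put $X_i=(C_\alpha\Delta)^{1/\alpha}\epsilon_i\Gamma_i^{-1/\alpha}$, where $C_\alpha=\lim_{x\to\infty}x^\alpha\mathbb P(|L_1|>x)$.

**Proposition A.1.** *Jointly for finitely many complex forms $Q$, each of some degree $m\ge2$ in some number $J$ of variables,*

$$n^{-m/\alpha}S_n(Q)\overset{\mathcal D}\longrightarrow\sum_{i=1}^\infty X_i^mG_Q(u_i),\qquad G_Q(u)=\sum_{j\in\mathbb Z}Q\big(g(u+j\Delta),\dots,g(u+(j+J-1)\Delta)\big).$$

*If $G$ is analytic on a neighbourhood of $[0,\Delta]$ and not identically zero, then $\sum_iX_i^mG(u_i)\ne0$ a.s.*

*Proof.* The limiting series converges absolutely because $m>\alpha$. The noise before time zero contributes to $\mathbf Y_n$ a vector whose Euclidean norm is bounded in probability, by (A1).

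For the noise on $(0,n\Delta]$ we use the series representation of symmetric stable integrals (Samorodnitsky and Taqqu, 1994, Section 3.10). It states that this contribution, divided by $n^{1/\alpha}$, has the law of

$$\Big(\sum_{i=1}^\infty X_i\,g\big(u_i+(j-K_i)\Delta\big)\Big)_{1\le j\le n},$$

where the $K_i$ are iid uniform on $\{1,\dots,n\}$ and independent of the rest.

Average over the signs. The terms with $i>i_0$ then have expected squared Euclidean norm at most a constant times $\sum_{i>i_0}\Gamma_i^{-2/\alpha}$. This tends to zero a.s. as $i_0\to\infty$, uniformly in $n$.

View $S_n(Q)$ as a function of the data vector $y$. Since $m\ge2$, the Cauchy-Schwarz inequality gives

$$|S_n(Q)(y)-S_n(Q)(y')|\le C(\|y\|_2+\|y'\|_2)^{m-1}\|y-y'\|_2,$$

with $C$ independent of $n$. So it suffices to treat a fixed number $i_0$ of terms. The distances between $K_1,\dots,K_{i_0}$, $0$ and $n$ tend to infinity in probability, and $g$ decays exponentially. The corresponding sum therefore converges in probability to $\sum_{i\le i_0}X_i^mG_Q(u_i)$.

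For the last assertion, note that $G(u_1)\ne0$ a.s. Given all other variables, $\Gamma_1$ is uniform on $(0,\Gamma_2)$, and at most one of its values makes the series vanish. ∎
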